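\documentclass[reqno,10pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{op}{Open problem}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}

\title[Dense orbits of Tseng's algorithm]{Dense orbits of Tseng's algorithm for monotone variational inequality problems without solutions in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a monotone problem has no solution, the iterates of the proximal point method with constant step tend to infinity in norm. We show that Tseng's forward-backward-forward algorithm can instead fill the whole feasible set. Let $C$ be a closed subspace of infinite dimension and codimension in a separable Hilbert space. For every admissible step size, a generic monotone Lipschitz operator and a generic starting point, the projected iterates of Tseng's algorithm are dense in $C$. The same can happen for the viscosity algorithm with errors of Ghadampour, O'Regan, Soori and Agarwal, under all of their conditions on the coefficients and errors. We also answer their open problem by proving that boundedness of the iterates alone is equivalent to solvability. Finally, we prove divergence to infinity for Tseng's algorithm in finite dimensions and without constraints, and for the viscosity algorithm with regular coefficients.
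\end{abstract}
\maketitle

\section{Introduction}
Throughout the paper, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz continuous. We write $VI(C,A)$ for the set of solutions $x\in C$ of the variational inequality
\begin{equation}\label{vi}
\langle Ax,y-x\rangle\ge0,\qquad\forall y\in C .
\end{equation}
The step size $\lambda>0$ always satisfies $\sigma:=\lambda L<1$.

The classical explicit method for \eqref{vi} is the extragradient method of Korpelevich \cite{ko}:
\begin{equation}\label{eg}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
x_{n+1}=P_C(x_n-\lambda Ay_n).
\end{cases}
\end{equation}
Tseng \cite{ts} showed that one projection per step is enough:
\begin{equation}\label{tseng}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
x_{n+1}=y_n-\lambda(Ay_n-Ax_n).
\end{cases}
\end{equation}
Both methods converge weakly when $VI(C,A)\ne\emptyset$. Thong and Hieu \cite{th} obtained strong convergence by adding a viscosity step to \eqref{tseng}. Ghadampour, O'Regan, Soori and Agarwal \cite{gosa} then allowed more general coefficients and computational errors:
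\begin{equation}\label{visc}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=y_n-\lambda(Ay_n-Ax_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n.
\end{cases}
\end{equation}
Here $f:H\to H$ is a contraction with constant $\rho\in[0,1)$, the numbers $\alpha_n$, $\beta_n$ and $\delta_n:=1-\alpha_n-\beta_n$ are nonnegative, and
\begin{equation}\label{cond}
\sum\alpha_n\beta_n=\infty,\quad\sum\delta_n<\infty,\quad
\alpha_n\to0,\quad\frac{\delta_n}{\alpha_n}\to0,\quad\sum\|e_n\|<\infty .
\end{equation}
Part (i) of their Theorem 3.1 does not assume that a solution exists. It states that $VI(C,A)\neq\emptyset$ exactly when $\{x_n\}$ is bounded and $\liminf\|x_n-y_n\|=0$. They ask whether the last condition is needed, and they give an unsolvable example in which $x_n\to\infty$. This raises a broader question: what do these algorithms do when there is no solution?

For an averaged nonexpansive mapping the answer is classical \cite{pazy,br,bbr}. If there is no fixed point, then every orbit tends to infinity in norm and its increments converge. These facts underlie infeasibility detection in splitting methods \cite{bgsb,lry}. Averaging matters here, since Edelstein \cite{ed} found an isometry of $\ell^2$ without fixed points that has a recurrent orbit. Tseng's algorithm is an inexact proximal point method \cite{ss}, so one may expect it to behave like an averaged mapping. However, its iteration map need not be nonexpansive, and Upadhyaya, Latafat and Giselsson \cite{ulg} showed that its residual $\|x_n-y_n\|$ can increase. To our knowledge, it has not been decided whether its iterates must tend to infinity on an unsolvable problem.

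In this paper we show that they need not. Our main result, Theorem \ref{dense}, says that on a subspace of infinite dimension and codimension, the sequence $\{y_n\}$ of \eqref{tseng} is typically \emph{dense in the feasible set}. On the same problems the iterates of \eqref{eg} tend to infinity. Corollary \ref{cor} transfers the density to \eqref{visc}. Theorem \ref{bounded} answers the open problem of \cite{gosa} affirmatively, and Corollary \ref{cor} shows that ``bounded'' cannot be weakened there to ``has a bounded subsequence''. Theorem \ref{escape} gives conditions that do force $\|x_n\|\to\infty$. In the last section we compare the algorithms, and we show that the increments of \eqref{tseng} can fail to converge already in $\mathbb R^4$.

Several tools in the construction come from earlier work. Returning along a large slow circle is the idea of Edelstein's example. The averaged shift is a standard slow example for the Krasnosel'ski\u\i--Mann iteration \cite{csv}. Prescribing an orbit first and interpolating the operator afterwards is the method of performance estimation \cite{rtbg}. Generic nonexpansive mappings in the topology of pointwise convergence were studied in \cite{rt}.

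\section{Preliminaries}
We denote by $\mathcal M_L$ the set of all mappings $A:H\to H$ such that
\[
\langle Ax-Ay,x-y\rangle\ge0,\qquad\|Ax-Ay\|\le L\|x-y\|,\qquad\forall x,y\in H.
\]
If $H$ is separable and $\{a_i\}$ is dense in $H$, then $\sum_i2^{-i}\min\{1,\|Aa_i-A'a_i\|\}$ is a complete metric on $\mathcal M_L$. It induces the topology of pointwise convergence, and $(A,x)\mapsto Ax$ is continuous. Complex Hilbert spaces are regarded as real ones. We put $M=A+N_C$, where $N_C$ is the normal cone of $C$.

\begin{lem}[see \cite{bc}]\label{max}
The operator $M$ is maximal monotone, $M^{-1}0=VI(C,A)$, and $(I+tM)^{-1}$ is a nonexpansive mapping on $H$ for every $t>0$. If $w_n\in Mp_n$, $\{p_n\}$ is bounded and $w_n\to0$, then $VI(C,A)\ne\emptyset$.
\end{lem}

The first inequality of the next lemma is standard \cite{ts,ss}.

\begin{lem}\label{step}
Let $y=P_C(x-\lambda Ax)$, $z=y-\lambda(Ay-Ax)$ and $w\in Mp$. Then
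\begin{align}
\|z-p\|^2&\le\|x-p\|^2-(1-\sigma^2)\|x-y\|^2-2\lambda\langle w,y-p\rangle\label{I}\\
&\le\|x-p-\lambda w\|^2+\frac{\sigma^2\lambda^2}{1-\sigma^2}\|w\|^2.\label{II}
\end{align}
\end{lem}
\begin{proof}
We have $(x-z)/\lambda\in My$, $\|z-y\|\le\sigma\|x-y\|$ and
\begin{equation}\label{id}
\|z-p\|^2-\|x-p\|^2=\|z-y\|^2-\|x-y\|^2-2\langle x-z,y-p\rangle .
\end{equation}
The monotonicity of $M$ gives \eqref{I}. For \eqref{II}, use
$2\lambda\langle w,x-y\rangle\le(1-\sigma^2)\|x-y\|^2+\lambda^2\|w\|^2/(1-\sigma^2)$.
\end{proof}

\begin{lem}[\cite{xu}]\label{xu}
Let $a_n,c_n\ge0$ and $t_n\in[0,1]$ satisfy $a_{n+1}\le(1-t_n)a_n+c_n$, $\sum t_n=\infty$ and $\sum c_n<\infty$. Then $a_n\to0$.
\end{lem}

\begin{lem}[{\cite[Corollary 2.3]{ulg}; see also \cite{glg}}]\label{res}
If $C=H$, then the iterates of \eqref{tseng} satisfy
\[
\|Ax_{n+1}\|^2\le\|Ax_n\|^2-(1-\sigma^2)\|Ax_n-Ay_n\|^2,
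\]
whether or not $A$ has a zero.
\end{lem}

\begin{lem}\label{ext}
Let $E$ be a Hilbert space, $\mathcal W\subseteq E$ and $\kappa>0$. Suppose that $G:\mathcal W\to E$ and $h:\mathcal W\to\mathbb R$ satisfy
\begin{equation}\label{coco}
\langle GW-GW',W-W'\rangle-\frac1\kappa\|GW-GW'\|^2\ge\big(h(W)-h(W')\big)^2
\end{equation}
for all $W,W'\in\mathcal W$. Then $G$ and $h$ extend to $E$ so that \eqref{coco} still holds. In particular, the extension of $G$ is monotone and $\kappa$-Lipschitz.
\end{lem}
\begin{proof}
Inequality \eqref{coco} says exactly that $W\mapsto(W-2GW/\kappa,\,2h(W)/\sqrt\kappa)$ is nonexpansive into $E\times\mathbb R$. By the Kirszbraun--Valentine theorem \cite{va}, this mapping has a nonexpansive extension to $E$.
\end{proof}

\begin{lem}\label{bin}
Let $0<\nu<\frac12$ and $b_k=\big(\binom ki\nu^i(1-\nu)^{k-i}\big)_{i\ge0}\in\ell^2$. There are $c,K>0$, depending only on $\nu$, such that
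\[
\|b_k\|\le Kk^{-1/4},\qquad\|b_k-b_{k+1}\|\ge ck^{-3/4},\qquad\forall k\ge1 .
\]
For $d>0$, the coordinates of $b_k$ with $i\ge\nu k+d$ have sum at most $e^{-2d^2/k}$, and so do those with $i\le\nu k-d$.
\end{lem}
\begin{proof}
The Fourier series of $b_k$ is $(1-\nu+\nu e^{i\theta})^k$. That of $b_k-b_{k+1}$ has the additional factor $\nu(1-e^{i\theta})$. On $[-\pi,\pi]$, the function
$|1-\nu+\nu e^{i\theta}|^2=1-4\nu(1-\nu)\sin^2(\theta/2)$
lies between $e^{-K'\theta^2}$ and $e^{-c'\theta^2}$ for some $c',K'>0$. Parseval's identity gives the two norm estimates. The last assertion is Hoeffding's inequality \cite{ho}.
\end{proof}

\section{Main results}

\begin{thm}\label{dense}
Let $H$ be separable, and let $C$ be a closed subspace with $\dim C=\dim C^\perp=\infty$. Let $\lambda,L>0$ and $\lambda L<1$. Then every $A$ in a dense $G_\delta$ subset of $\mathcal M_L$ has the following properties.
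\begin{enumerate}
\item[(i)] For every $x_0$ in a dense $G_\delta$ subset $\mathcal G_A$ of $H$, the sequence $\{y_n\}$ generated by \eqref{tseng} is dense in $C$ in the norm topology.
\item[(ii)] $VI(C,A)=\emptyset$.
\item[(iii)] If $\lambda L\le\frac14$ and $x_0\in\mathcal G_A$, then $\liminf\|x_n\|\le12\lambda\|A0\|$.
\end{enumerate}
\end{thm}

Since $\mathcal M_L$ increases with $L$, operators with all three conclusions exist for every $\lambda$ and $L$.

The proof rests on an orbit that makes a long excursion and returns near its starting point, moving very fast shortly before the return. This speed is used to give the remaining coordinates one large push, which steers them to any target. Two lemmas construct the excursion. In both of them $\lambda=1$.

The first lemma embeds an averaged linear iteration in Tseng's algorithm, in such a way that the distance of $x_n$ from $C$ is comparable to the speed.

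\begin{lem}\label{lin}
Let $0<\kappa\le\frac16$ and $\mu=(1-\kappa)/(1-\kappa+\kappa^2)$. There is $\nu\in(0,\frac12)$, depending only on $\kappa$, with the following property. Let $S$ be a linear operator on a Hilbert space $U$ with $\|S\|\le1$, and let $Z=\nu(I-S)$. Then there are a rational function $\Sigma$ of $Z$ and a monotone linear operator $B_0$ on $U\times U$ such that
\begin{equation}\label{sig}
\|B_0\|\le2\kappa,\qquad\frac\kappa2\|Zu\|\le\|\Sigma u\|\le\|Zu\|,\quad\forall u\in U.
\end{equation}
Moreover, for the operator $(u,s)\mapsto B_0(u,s)+(0,\kappa s/2)$ and the set $U\times\{0\}$, a step $x_n\mapsto y_n\mapsto x_{n+1}$ of \eqref{tseng} acts by
\[
(u,-\Sigma u)\mapsto\big((I-\mu Z)u,0\big)\mapsto\big((I-Z)u,-\Sigma(I-Z)u\big).
\]
\end{lem}
\begin{proof}
Define the commuting operators
\[
D=Z(I-\mu Z)^{-1},\quad R=(I-\mu Z)^{-1}-\mu I,\quad
Q=I-Z-\kappa^2\mu R^{-1},\quad\Sigma=\frac1\kappa RZ .
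\]
At $Z=0$ we have $D=0$, $R=(1-\mu)I$ and $Q=\kappa I$. Since $\|Z\|\le2\nu$, we can choose $\nu$ independently of $S$ so that these operators exist and
\[
\|D\|\le\kappa,\qquad\|R-(1-\mu)I\|\le\tfrac12(1-\mu),\qquad\|Q-\kappa I\|\le\tfrac\kappa2 .
\]
We have $2\nu\langle Zw,w\rangle-\|Zw\|^2=\nu^2(\|w\|^2-\|Sw\|^2)\ge0$. So for $u=(I-\mu Z)w$ we get $\langle Du,u\rangle=\langle Zw,w\rangle-\mu\|Zw\|^2\ge0$. Hence
\[
B_0(u,s)=\big(Du+\kappa s,\ -\kappa u+Qs-\tfrac\kappa2s\big)
\]
is monotone, and $\|B_0\|\le2\kappa$. The bounds on $\Sigma$ follow from $(1-\mu)/\kappa\in[\kappa,2\kappa]$.

A step from $(u,s)$ gives first $(p,0)$ with $p=u-Du-\kappa s$, and then the point $(u-Dp,\,Qs-\kappa(u-p))$. If $s=-\Sigma u$, then $p=(I-\mu Z)u$ and $Dp=Zu$. Also $Zu=-\kappa R^{-1}s$, so
\[
Qs-\kappa(u-p)=(Q+\kappa^2\mu R^{-1})s=(I-Z)s.\qedhere
\]
\end{proof}

\begin{lem}\label{exc}
Let $C$ be a closed subspace of infinite dimension and codimension in a Hilbert space $E$, and let $0<\sigma<1$. There are $\gamma,K_0>0$, depending only on $\sigma$, such that the following holds for infinitely many integers $m\geq1$. There exist an integer $N>m$, a $\frac\sigma2$-Lipschitz mapping $B:E\to E$, a function $h:E\to\mathbb R$ and iterates $X_n,Y_n$ $(0\le n\le N)$ of \eqref{tseng} for $B$ such that
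\begin{enumerate}
\item[(a)] $\langle BX-BX',X-X'\rangle\ge(h(X)-h(X'))^2$ for all $X,X'\in E$;
\item[(b)] $\|X_0\|$, $\|BX_0\|$ and $\|Y_N\|$ are at most $K_0$;
\item[(c)] $h(Y_{N-m-1})\ge e^{\gamma m}$, and $h$ vanishes at all the other points $X_n,Y_n$.
\end{enumerate}
\end{lem}

The orbit will consist of a slow circle, a family of moving packets and one oscillating coordinate. The packets are switched on one after another, each slightly faster than the preceding one, and they are absorbed before the circle closes. Switching on a packet violates monotonicity. The oscillating coordinate compensates for this, and it can keep oscillating because the earlier packets hold $X_n$ away from $C$.

\begin{proof}
Put $\kappa=\sigma/6$, and take $\mu,\nu$ from Lemma \ref{lin}. We shall fix a large integer $J$ depending only on $\sigma$. Then $N$ will be any power of two that is large enough in terms of $J$. The letters $c,K$ denote positive constants that may change from line to line. They depend only on $\sigma$, and \emph{not on $J$ or $N$}. For $0\le n\le N$ we write $t=N-n$.

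\medskip\noindent\textbf{Step 1. The speed profile.}
Let $\varepsilon_J=\nu^24^{-J-3}$, and let $T_*$ be the least power of two with $T_*\ge3\varepsilon_J^{-1}\log N$. Put $\Lambda(0)=1$ and
\[
\Lambda(t)=\min\Big\{(N/t)^{1/J},\ \exp\big((t-T_*/2)_+/J\big)\Big\},\qquad1\le t\le N .
\]
Then $\Lambda(t)=1$ for $t\le T_*/2$. Since $T_*\ge2\log N$, we have $\Lambda(t)=(N/t)^{1/J}$ for $t\ge T_*$. Also
\begin{equation}\label{slow}
|\log\Lambda(t)-\log\Lambda(t-1)|\le1/J .
\end{equation}

\medskip\noindent\textbf{Step 2. The circle and the packets.}
On $U_0=\mathbb C$ let $S$ be multiplication by $e^{i\omega}$, where $\omega=2\pi/(\nu N)$. There $I-Z$ is multiplication by
$1-\nu+\nu e^{i\omega}=\exp(2\pi i/N+O(N^{-2}))$.
Hence $u_n^0=\sqrt J\,N(1-\nu+\nu e^{i\omega})^n$ satisfies
\begin{equation}\label{circle}
c\sqrt J\le|Zu_n^0|\le K\sqrt J\quad(0\le n\le N),\qquad|u_N^0-u_0^0|\le K\sqrt J .
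\end{equation}

Let $\mathcal T$ be the set of powers of two in $[T_*,N/2]$. For $T\in\mathcal T$, let $U_T$ be the Euclidean space with coordinates indexed by $0\le i<\nu(3-2^{-J-1})T$. On $U_T$ let $S$ be the right shift that discards the last coordinate. Let $\varphi_T(k)$ be the restriction of $b_k$ to these coordinates. Then $(I-Z)\varphi_T(k)=\varphi_T(k+1)$.

Apply Lemma \ref{bin} with $d=\nu2^{-J-2}T$, and note that $e^{-2d^2/(3T)}\le e^{-\varepsilon_JT}\le N^{-3}$. This gives
\begin{equation}\label{tails}
\|b_k-\varphi_T(k)\|\le N^{-3}\quad\big(1\le k\le(3-2^{-J})T+1\big),\qquad
\|\varphi_T(3T)\|\le N^{-3}.
\end{equation}
Define $u_n^T=0$ if $t\ge2T$, and otherwise
\[
u_n^T=\Lambda(T)\,T^{3/4}\min\{1,\,2-t/T\}\,\varphi_T(3T-t).
\]
By Lemma \ref{bin} and \eqref{tails},
\begin{gather}
\|u_n^T\|\le K\Lambda(T)T^{1/2}\quad\text{for all }n,\qquad\|u_N^T\|\le N^{-1},\label{size}\\
\|Zu_n^T\|\ge c\Lambda(T)\quad\text{if }2^{-J}T\le t\le T.\label{alive}
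\end{gather}
Moreover, $u_{n+1}^T=(I-Z)u_n^T$ unless $T<t\le2T$. In that range,
\begin{equation}\label{defect}
\|u_{n+1}^T-(I-Z)u_n^T\|\le K\Lambda(T)T^{-1/2},\qquad\Lambda(T)\le2\Lambda(t).
\end{equation}
Each $t$ lies in this range for at most one $T$.

Let $U=U_0\oplus\bigoplus_{T\in\mathcal T}U_T$, with $S$ acting on each summand as above. Let $u_n\in U$ have the components just defined. We claim that
\begin{equation}\label{speed}
\|Zu_n\|^2\ge cJ\Lambda(t)^2,\qquad0\le n\le N .
\end{equation}
If $t\le T_*/2$ or $t>2^{-J-1}N$, then $\Lambda(t)\le4$, and \eqref{circle} suffices. Otherwise the $J$ powers of two in $[t,2^Jt)$ belong to $\mathcal T$. Each of them satisfies \eqref{alive} and $\Lambda(T)\ge\Lambda(t)/2$. Summing over them gives \eqref{speed}.

\medskip\noindent\textbf{Step 3. The oscillating coordinate and the orbit.}
Put
\[
a=\frac\kappa4(1-i),\qquad b(\theta)=\frac{1-e^{-i\theta}}{1-a}.
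\]
Then $|1-a|\le1$ and $\operatorname{Re}a-|a|^2/\kappa=\kappa/8$. Also $b(\theta)=i\theta/(1-a)+O(\theta^2)$, where $\operatorname{Re}(i/(1-a))>0$. So there is $\theta_0\in(0,1)$, depending only on $\kappa$, such that
\begin{equation}\label{ab}
\operatorname{Re}a-\frac{|a|^2}\kappa\ge c,\qquad
\operatorname{Re}b(\theta)-\frac{|b(\theta)|^2}\kappa\ge c\quad(\theta_0\le\theta\le2\theta_0).
\end{equation}
Let $F$ be the complex space $L^2([\theta_0,2\theta_0],d\theta/\theta_0)$, on which $a$ and $b$ act by multiplication. Put
\[
r_n=J^{1/4}\Lambda(N-n),\qquad v_n(\theta)=r_ne^{-in\theta}.
\]
The mean of $\cos j\theta$ over $[\theta_0,2\theta_0]$ is less than $1$ for each $j\ge1$, and it tends to $0$ as $j\to\infty$. Therefore
\begin{equation}\label{sep}
\|v_n-v_k\|^2\ge c(r_n^2+r_k^2),\qquad n\ne k .
\end{equation}

We work in $U\times U\times F$, with the feasible subspace $U\times\{0\}\times F$. Take $\Sigma$ and $B_0$ from Lemma \ref{lin}, and let $B_0$ act as zero on $F$. Put $s_n=-\Sigma u_n$ and
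\[
X_n=(u_n,s_n,v_n),\qquad Y_n=\big((I-\mu Z)u_n,\,0,\,(1-a)v_n\big).
\]
By \eqref{sig} and \eqref{speed},
\begin{equation}\label{normal}
\|s_n\|^2\ge c\sqrt J\,r_n^2 .
\end{equation}
Let $g_N=0$, and for $n<N$ let
\[
g_n=\big((I-Z)u_n,\,-\Sigma(I-Z)u_n,\,e^{-i\theta}v_n\big)-X_{n+1}.
\]
We prescribe
\[
GX_n=\big(0,\tfrac\kappa2s_n,av_n\big),\qquad GY_n=\big(0,0,b(1-a)v_n\big)+g_n .
\]
We also prescribe $h(Y_{N-T_*})=\Lambda(T_*)$, and $h=0$ at all the other points $X_n,Y_n$.

By Lemma \ref{lin} and the identity $1-b(1-a)=e^{-i\theta}$, any operator $B_0+G$ with these values produces the steps $X_n\mapsto Y_n\mapsto X_{n+1}$.

\medskip\noindent\textbf{Step 4. The interpolation inequality.}
Let $W,W'$ be two different entries of the list $X_0,Y_0,\dots,X_N,Y_N$, with time indices $n,k$. Let $\Phi$ be the left-hand side of \eqref{coco}, and let $\Phi_0$ be the same quantity with all the terms $g_j$ omitted. We claim that, for large $J$,
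\begin{equation}\label{slack}
\Phi_0\ge c(r_n^2+r_k^2).
\end{equation}
For a pair $X_n,X_k$, \eqref{ab} gives $\Phi_0\ge\frac\kappa4\|s_n-s_k\|^2+c\|v_n-v_k\|^2$. For a pair $Y_n,Y_k$, it gives $\Phi_0\ge c\|v_n-v_k\|^2$. In both cases \eqref{slack} follows from \eqref{sep}. For a pair $X_n,Y_k$, where $n=k$ is allowed, we expand and use \eqref{ab} and \eqref{normal}:
\[
\Phi_0\ge\tfrac\kappa4\|s_n\|^2+cr_k^2-Kr_nr_k\ge(c\sqrt J-K)r_n^2+cr_k^2 .
\]
This proves \eqref{slack}.

Now we restore the terms $g_j$. The first two components of $g_n$ vanish unless $T<N-n\le2T$ for some $T\in\mathcal T$. In that case they lie in the single block $U_T\times U_T$, and by \eqref{defect} their norm is at most $K\Lambda(T)T^{-1/2}$. By \eqref{size}, every point of the list and every prescribed value of $G$ has norm at most $K\Lambda(T)T^{1/2}$ in this block. So each inner product of this part of $g_n$ with one of those vectors has absolute value at most
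\[
K\Lambda(T)^2\le KJ^{-1/2}r_n^2 .
\]
The $F$-component of $g_n$ has norm $|r_n-r_{n+1}|\le2r_n/J$, by \eqref{slow}. The $F$-components of $W,W',GW,GW'$ have norm at most $K(r_n+r_k)$. The same estimates apply to $g_k$. Consequently
\[
|\Phi-\Phi_0|\le KJ^{-1/2}(r_n^2+r_k^2).
\]
We also have $(h(W)-h(W'))^2\le J^{-1/2}(r_n^2+r_k^2)$. By \eqref{slack}, we can now fix $J$ so large that $\Phi>(h(W)-h(W'))^2$ for every pair. In particular, the points of the list are distinct, and \eqref{coco} holds.

\medskip\noindent\textbf{Step 5. Conclusion.}
Extend $G$ and $h$ by Lemma \ref{ext}, and put $B=B_0+G$. This operator satisfies (a), and it is Lipschitz with constant $3\kappa=\sigma/2$.

Put $m=T_*-1$, which tends to infinity with $N$. Since $T_*\le6\varepsilon_J^{-1}\log N$, for large $N$ we have
\[
h(Y_{N-m-1})=(N/T_*)^{1/J}\ge N^{1/(2J)}\ge e^{\gamma m},\qquad\gamma:=\frac{\varepsilon_J}{12J}.
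\]
This is (c).

All packets vanish at $n=0$, and $r_0=r_N=J^{1/4}$. By \eqref{circle} and \eqref{size}, both $\|X_0-Y_0\|$ and $\|Y_N-Y_0\|$ are at most $K_0:=K\sqrt J$. Move the origin to the feasible point $Y_0$. Adding to $B$ a constant vector orthogonal to the feasible subspace does not change \eqref{tseng}, so we may assume that $BX_0$ lies in that subspace. Then $BX_0$ is the projection of $X_0-Y_0$ onto it, and (b) follows.

Finally, embed $U\times\{0\}\times F$ isometrically in $C$ and $\{0\}\times U\times\{0\}$ in $C^\perp$. Extend $B$ and $h$ to $E$ by composing them with the orthogonal projection onto the image.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
Replacing $A$ by $\lambda A$, we assume that $\lambda=1$ and $L=\sigma$. The first three steps prove the following claim.

\smallskip
\emph{Let $A\in\mathcal M_\sigma$, $x^*\in H$, $y^*\in C$ and $\eta>0$, and let $\Xi\subset H$ be finite. Then there are $A'\in\mathcal M_\sigma$, an orbit of \eqref{tseng} for $A'$ and an index $N$ such that}
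\begin{equation}\label{claim}
\|A'\xi-A\xi\|<\eta\quad(\xi\in\Xi),\qquad\|x_0-x^*\|<\eta,\qquad\|y_N-y^*\|<\eta .
\end{equation}

\noindent\textbf{Step 1. A finite-dimensional approximation.}
Choose a finite-dimensional subspace $H_0$ that is invariant under $P_C$ and contains $\Xi$, $A(\Xi)$, $x^*$ and $y^*$. Put $C_0=C\cap H_0$ and $A_1=P_{H_0}A|_{H_0}$. Let $\gamma,K_0$ be as in Lemma \ref{exc}, and take $\varepsilon\in(0,\sigma/3)$ with $e^\gamma(1-\varepsilon)>1$.

Let $r_*>0$ exceed the norms of the points of $\Xi$. Define $\chi(r)=1$ for $r\le r_*$, and $\chi(r)=(1-\frac\varepsilon2\log(r/r_*))_+$ for $r>r_*$. On $H_0$ put
\[
A_0x=A_10+\Big(1-\frac{3\varepsilon}\sigma\Big)\chi(\|x\|)(A_1x-A_10)+\varepsilon x .
\]
This mapping is locally Lipschitz. In its derivative, which exists almost everywhere, the term containing $\chi'$ has norm at most $\varepsilon/2$. Hence $A_0$ is strongly monotone with modulus $\varepsilon/2$, and it is $(\sigma-\varepsilon)$-Lipschitz. The mapping $A_0-\varepsilon I$ is bounded. We take $\varepsilon$ so small that $\|A_0\xi-A\xi\|<\eta/2$ on $\Xi$.

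\medskip\noindent\textbf{Step 2. One push reaches the target.}
Let $\{\bar x_n\}$ be the orbit of $x^*$ under \eqref{tseng} for $A_0$ and $C_0$. Strong monotonicity gives $VI(C_0,A_0)\ne\emptyset$, so $\{\bar x_n\}$ is bounded by \eqref{I}. Since $A_0-\varepsilon I$ is bounded, every step $x\mapsto y\mapsto x^+$ for $A_0$ satisfies
\[
y=(1-\varepsilon)P_Cx+O(1),\qquad P_Cx^+=(1-\varepsilon+\varepsilon^2)P_Cx+O(1),
\]
uniformly in $x\in H_0$.

Given $N>m$ and $p\in C_0$, replace $\bar x_{N-m}$ by $\bar x_{N-m}-p$ and continue the iteration. Let $\psi(p)$ be the resulting projected iterate with index $N$. Then $\psi:C_0\to C_0$ is continuous, and
\[
\|\psi(p)+c_mp-y^*\|\le K_1(m+1),\qquad
c_m:=(1-\varepsilon)(1-\varepsilon+\varepsilon^2)^m,
\]
where $K_1$ is independent of $p$, $m$ and $N$. By Brouwer's theorem, the mapping $p\mapsto(\psi(p)+c_mp-y^*)/c_m$ has a fixed point. It satisfies
\begin{equation}\label{push}
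\psi(p)=y^*,\qquad\|p\|\le K_1(m+1)(1-\varepsilon)^{-m-1}.
\end{equation}

\medskip\noindent\textbf{Step 3. The excursion supplies the push.}
Apply Lemma \ref{exc} to $E=H_0^\perp$ and its subspace $C\cap E$. Let $\delta=\eta/(7K_0)$, and put $B_\delta X=\delta B(X/\delta)$ and $h_\delta(X)=\delta h(X/\delta)$. These mappings still satisfy (a), which also shows that $h_\delta$ is $1$-Lipschitz. The points $\delta X_n,\delta Y_n$ form an orbit for $B_\delta$.

With $p$ from \eqref{push}, put $k=p/h_\delta(\delta Y_{N-m-1})$. By (c) and $e^\gamma(1-\varepsilon)>1$, we can choose $m$ so large that $\|k\|\le\varepsilon$. Define
\[
A'(x+X)=A_0x+h_\delta(X)k+B_\delta X,\qquad x\in H_0,\ X\in E .
\]
Its Lipschitz constant is at most $\max\{\sigma-\varepsilon,\sigma/2\}+\|k\|\le\sigma$. If $\Delta$ denotes the difference between two points, or between the values at them, then
\[
\langle\Delta A',\Delta x+\Delta X\rangle\ge
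\tfrac\varepsilon2\|\Delta x\|^2-\varepsilon\|\Delta x\|\,|\Delta h_\delta|+|\Delta h_\delta|^2\ge0 .
\]
Thus $A'\in\mathcal M_\sigma$. By (b) and $h(X_0)=0$, we have $\|A'\xi-A_0\xi\|\le3\delta K_0<\eta/2$ on $\Xi$.

Start the algorithm for $A'$ at $x_0=x^*+\delta X_0$. The $E$-components of the iterates are $\delta X_n$ and $\delta Y_n$. By (c), the $H_0$-components follow the algorithm for $A_0$, except that $p$ is subtracted from the iterate with index $N-m$. Hence $y_N=y^*+\delta Y_N$. Together with (b), this proves \eqref{claim}.

\medskip\noindent\textbf{Step 4. Proof of (i) and (ii).}
Let $\{V_i\}$ and $\{O_j\}$ be countable bases of nonempty open sets of $H$ and $C$, respectively. Let $\mathcal U_{ij}$ be the set of $A\in\mathcal M_\sigma$ for which some orbit starting in $V_i$ has some $y_n$ in $O_j$. This set is open, because $y_n$ depends continuously on $(A,x_0)$. It is dense by \eqref{claim}. By Baire's theorem, $\bigcap_{i,j}\mathcal U_{ij}$ is a dense $G_\delta$ set.

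Fix $A$ in this intersection. For each $j$, the starting points for which some $y_n$ lies in $O_j$ form a dense open subset of $H$. Their intersection $\mathcal G_A$ satisfies (i). If a solution existed, then \eqref{I} would make every orbit bounded. This proves (ii).

\medskip\noindent\textbf{Step 5. Proof of (iii).}
Write $x_n=q_n+s_n$ with $q_n\in C$ and $s_n\in C^\perp$, and put $a_0=\|A0\|$. We have
\[
y_n=q_n-P_CAx_n,\qquad q_{n+1}=q_n-P_CAy_n,\qquad
\|s_{n+1}\|\le\sigma(\|s_n\|+\|Ax_n\|).
\]
Using $\|Ax\|\le a_0+\sigma\|x\|$ and $\sigma\le\frac14$, we obtain
\begin{align*}
\|s_{n+1}\|-\|q_{n+1}\|&\le(\sigma+2\sigma^2)\|s_n\|-(1-\sigma-2\sigma^2)\|q_n\|+2a_0\\
&\le\tfrac12(\|s_n\|-\|q_n\|)+2a_0 .
\end{align*}
So $\|s_n\|\le\|q_n\|+4a_0+o(1)$, and then $\|y_n\|\ge\frac12\|q_n\|-2a_0-o(1)$. It follows that $\|x_n\|\le4\|y_n\|+12a_0+o(1)$. By (i), $\liminf\|y_n\|=0$, which gives (iii).
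\end{proof}

\begin{cor}\label{cor}
Let $C$ and $A$ be as in Theorem \ref{dense}, let $f$ be any contraction, and let $x_0\in H$. There are a nonincreasing positive sequence $\{\alpha_n\}$ and errors with $\|e_n\|\le2^{-n}\alpha_n$ such that, with $\beta_n=1-\alpha_n$, conditions \eqref{cond} hold and the sequence $\{y_n\}$ of \eqref{visc} is dense in $C$. If $\lambda L\le\frac14$, we can also arrange that $\liminf\|x_n\|<\infty$.
\end{cor}
\begin{proof}
Take $\alpha_0=\frac12$, and choose $e_0$ with $\|e_0\|\le\frac12$ so that $x_1\in\mathcal G_A$. We continue in blocks, each starting at a point of $\mathcal G_A$. Let $\{O_j\}$ be the base of $C$ used above.

From the first point of block $j$, algorithm \eqref{tseng} produces a projected iterate in $O_j$ after finitely many steps. If $\lambda L\le\frac14$, it also produces an iterate $x_n$ of norm less than $12\lambda\|A0\|+1$. By continuity, the same is true for \eqref{visc} with zero errors and a sufficiently small constant coefficient $\alpha>0$.

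Choose such an $\alpha\le2^{-j}$, no larger than the preceding coefficient. Keep it until these visits have occurred and at least $1/\alpha$ steps have been made. Then make one more step with the same coefficient, choosing an error of norm at most $2^{-n}\alpha$ that puts the next iterate in the dense set $\mathcal G_A$. Each block contributes at least $\frac12$ to $\sum\alpha_n\beta_n$, so \eqref{cond} holds.
\end{proof}

We now return to arbitrary $H$ and $C$. The next theorem answers the open problem of \cite{gosa}. For the proximal point method, the corresponding criterion is due to Rockafellar \cite{ro}.

\begin{thm}\label{bounded}
Let $\{x_n\}$ be generated by \eqref{tseng}, or by \eqref{visc} under conditions \eqref{cond}. Then $VI(C,A)\ne\emptyset$ if and only if $\{x_n\}$ is bounded.
\end{thm}
\begin{proof}
We regard \eqref{tseng} as the case $\alpha_n=\delta_n=0$, $e_n=0$ of \eqref{visc}. If $p\in VI(C,A)$, then $\|z_n-p\|\le\|x_n-p\|$ by \eqref{I}. As in \cite{gosa}, this gives
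\[
\|x_{n+1}-p\|\le\max\Big\{\|x_n-p\|,\frac{\|f(p)-p\|}{1-\rho},\|p\|\Big\}+\|e_n\|,
\]
so $\{x_n\}$ is bounded.

Conversely, let $\{x_n\}$ be bounded. Then $\{y_n\}$ and $\{z_n\}$ are bounded, and $x_{n+1}-z_n\to0$. For $w\in Mp$, inequality \eqref{I} gives
\[
2\lambda\langle w,y_n-p\rangle\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+o(1).
\]
Let $\bar y$ be a weak cluster point of the averages $\frac1N\sum_{n<N}y_n$. Averaging the last inequality shows that $\langle w,p-\bar y\rangle\ge0$ whenever $w\in Mp$. By maximality, $0\in M\bar y$.
\end{proof}

\begin{thm}\label{escape}
Suppose that $VI(C,A)=\emptyset$. Then $\|x_n\|\to\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] algorithm \eqref{tseng}, with $C$ contained in a finite-dimensional subspace;
\item[(ii)] algorithm \eqref{tseng} with $C=H$, or algorithm \eqref{eg} with $C$ a closed subspace;
\item[(iii)] algorithm \eqref{visc} under \eqref{cond}, with $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to0$;
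\item[(iv)] algorithm \eqref{visc} under \eqref{cond}, with $f$ bounded, $\|e_n\|=O(\alpha_n)$ and $0\le\alpha_{n+1}^{-1}-\alpha_n^{-1}\le\Gamma$ for some $\Gamma\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Choose $K$ with $\|y_n\|\le K(1+\|x_n\|)$ for all $n$. For large $R$, let $p_R$ solve the variational inequality on the compact set $\{x\in C:\|x\|\le R\}$. Then $\|p_R\|=R$, since otherwise $p_R\in VI(C,A)$. Inequality \eqref{I} with $w=Ap_R$ gives
\begin{equation}\label{fejer}
\|x_{k+1}-p_R\|\le\|x_k-p_R\|\quad\text{whenever }\|y_k\|\le R .
\end{equation}
By Theorem \ref{bounded}, there is a subsequence along which $\|x_n\|=\max_{k\le n}\|x_k\|\to\infty$. Along it put $R=K(1+\|x_n\|)$, and assume that $p_R/R\to u$. From $\|x_n-p_R\|\le\|x_0-p_R\|$ we get $\liminf\langle x_n,u\rangle/\|x_n\|\ge1/(2K)$ along the subsequence.

For fixed $k$, square \eqref{fejer}, divide by $R$ and pass to the limit. This gives $\langle x_{k+1},u\rangle\ge\langle x_k,u\rangle$. So the whole sequence $\langle x_n,u\rangle$ increases to $\infty$.

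\smallskip
(ii) On a subspace, \eqref{eg} coincides from $x_1$ onward with the unconstrained algorithm \eqref{tseng} for $P_CA|_C$. So let $C=H$, and put $d_n=x_{n+1}-y_n=\lambda(Ax_n-Ay_n)$. By Lemma \ref{res}, $\|Ax_n\|$ decreases to some $\ell\ge0$ and $\sum\|d_n\|^2<\infty$. If $\ell=0$, Lemma \ref{max} excludes a bounded subsequence.

Let $\ell>0$. Both $Ay_n-Ax_n$ and $Ax_{n+1}-Ax_n$ tend to $0$. Hence, for fixed $m$, $\|x_{n+m}-x_n\|\to m\lambda\ell$. Apply \eqref{id} with $p=0$ to the differences of the iterates with indices $n+m$ and $n$. By monotonicity,
\[
\|x_{n+m+1}-x_{n+1}\|^2\le\|x_{n+m}-x_n\|^2+\|d_{n+m}-d_n\|^2 .
\]
Summing over $n$ gives $(m\lambda\ell)^2\le\|x_m-x_0\|^2+4\sum\|d_n\|^2$. Thus $\|x_m\|\to\infty$.

\smallskip
(iii) Let $R=(I+\lambda M)^{-1}$, and let $\xi_n$ be the fixed point of $\alpha_nf+(1-\alpha_n)R$. Put $r_n=1+\|\xi_n\|$ and $w_n=(\xi_n-R\xi_n)/\lambda\in M(R\xi_n)$. Then
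$\lambda w_n=\alpha_n(f(\xi_n)-R\xi_n)=O(\alpha_nr_n)$,
so $r_n\to\infty$ by Lemma \ref{max}. Comparing two consecutive fixed point equations gives
\[
\|\xi_{n+1}-\xi_n\|\le\frac{|\alpha_{n+1}-\alpha_n|}{(1-\rho)\alpha_{n+1}}\|f(\xi_n)-R\xi_n\|=o(\alpha_n)r_n .
\]
Let $D_n=\|x_n-\xi_n\|$. We have
\[
x_{n+1}-\xi_n=\alpha_n(f(x_n)-f(\xi_n))+\beta_n(z_n-R\xi_n)-\delta_nR\xi_n+e_n .
\]
By \eqref{II} with $p=R\xi_n$ and $w=w_n$, there is a constant $K$ such that
\[
D_{n+1}\le(1-(1-\rho)\alpha_n)\big(D_n^2+K\alpha_n^2r_n^2\big)^{1/2}+o(\alpha_n)r_n+\|e_n\| .
\]
Fix $\eta>0$ and put $a_n=(D_n/r_n-\eta)_+$. We use $r_n/r_{n+1}=1+o(\alpha_n)$ and the bound $(t^2+K\alpha_n^2)^{1/2}\le\max\{t,\eta\}+K\alpha_n^2/\eta$ for $t\ge0$. For large $n$ they give
\[
a_{n+1}\le\big(1-\tfrac12(1-\rho)\alpha_n\big)a_n+\|e_n\| .
\]
By Lemma \ref{xu}, $a_n\to0$. Since $\eta$ is arbitrary, $D_n=o(r_n)$, and so $\|x_n\|\to\infty$.

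\smallskip
(iv) Suppose that $x_N$ stays bounded as $N$ runs through an infinite set. Write $x_{n+1}=\alpha_nf_n+(1-\alpha_n)z_n$, where $f_n=f(x_n)+(e_n-\delta_nz_n)/\alpha_n$. Given $\varepsilon>0$, there are $n_0$ and $K$ such that $\alpha_n\le\frac12$ and $\|f_n\|\le K+\varepsilon\|z_n\|$ for $n\ge n_0$.

For $w\in Mp$ put $a_n=\|x_n\|^2-2\langle x_n,p\rangle$. Expand $\|x_{n+1}-p\|^2$, and use \eqref{I} and $\|f_n-z_n\|^2\ge\frac12\|z_n\|^2-\|f_n\|^2$. For $n\ge n_0$ we get
\begin{align}
a_{n+1}\le{}&(1-\alpha_n)\big[a_n-(1-\sigma^2)\|x_n-y_n\|^2-2\lambda\langle w,y_n-p\rangle\big]\notag\\
&+\alpha_n\big[\tfrac32\|f_n\|^2+2\|f_n\|\|p\|-\tfrac14\|z_n\|^2\big].\label{rec}
\end{align}
With sums taken over $n_0\le n<N$, define $\pi_n=\prod_{n<j<N}(1-\alpha_j)$ and
\begin{gather*}
\tau=\sum(1-\alpha_n)\pi_n,\qquad\bar y=\frac1\tau\sum(1-\alpha_n)\pi_ny_n,\\
V^2=\sum\alpha_n\pi_n\|z_n\|^2,\qquad W^2=\sum(1-\alpha_n)\pi_n\|x_n-y_n\|^2 .
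\end{gather*}
Note that $\sum\alpha_n\pi_n\le1$. For large $N$, the last $\lfloor1/(2\Gamma\alpha_N)\rfloor$ indices exceed $n_0$ and satisfy $\alpha_n\le2\alpha_N$. For them $(1-\alpha_n)\pi_n\ge\frac14$, so $\tau\ge1/(10\Gamma\alpha_N)\to\infty$. Since $\alpha_n\ge\alpha_N$ and $\|y_n\|\le\|z_n\|+\|x_n-y_n\|$, the Cauchy--Schwarz inequality gives $\|\bar y\|\le10\Gamma V+W$.

Choose $p=(I+\lambda\tau M)^{-1}\bar y$ and $w=(\bar y-p)/(\lambda\tau)$. Iterating \eqref{rec} and using $a_N\ge-2\|x_N\|\|p\|$, we obtain
\[
\tfrac14V^2+(1-\sigma^2)W^2+2\|\bar y-p\|^2\le K'(1+\|p\|)+3\varepsilon^2V^2+2\varepsilon V\|p\|,
\]
with $K'$ independent of $N$. Here $\|p\|\le10\Gamma V+W+\|\bar y-p\|$. If $\varepsilon$ is small in terms of $\Gamma$ and $\sigma$, the last two terms on the right are absorbed by the left-hand side. Then $V$, $W$ and $\|\bar y-p\|$ stay bounded. So $p$ stays bounded and $w\to0$, which contradicts Lemma \ref{max}.
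\end{proof}

For algorithm \eqref{tseng} on closed subspaces of a separable space, Theorems \ref{dense} and \ref{escape} leave one case undecided.

\begin{op}
Can the sequence $\{y_n\}$ of \eqref{tseng} be dense in $C$ when $C$ is an infinite-dimensional subspace of finite positive codimension?
\end{op}

\section{Examples}
The first example compares the three algorithms on one problem.

\begin{ex}
Let $H=\ell^2$, let $C$ consist of the sequences whose odd coordinates vanish, and let $\lambda=\frac14$ and $L=1$. Take $A$ and $x_0\in\mathcal G_A$ from Theorem \ref{dense}. Then every point of $C$ is a strong cluster point of the sequence $\{y_n\}$ of \eqref{tseng}, although no point of $C$ is a solution.

By Theorem \ref{escape}, the iterates of \eqref{eg} tend to infinity. So do those of \eqref{visc} with
\[
\alpha_n=(n+2)^{-p},\qquad\beta_n=1-\alpha_n-(n+2)^{-2},\qquad\|e_n\|\le(n+2)^{-2},
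\]
for every contraction $f$ if $0<p<1$, and for every constant $f$ if $p=1$. With these coefficients, the viscosity step therefore gives a complete alternative. The iterates converge strongly to a solution if there is one \cite{gosa}, and they tend to infinity otherwise.
\end{ex}

The second example isolates the oscillating coordinate of Lemma \ref{exc}. It shows that convergence of the increments, on which the infeasibility test of \cite{bgsb} relies, fails for Tseng's algorithm even in finite dimensions.

\begin{ex}
Let $H=\mathbb R\times\mathbb R\times\mathbb C\cong\mathbb R^4$, $C=\{(u,s,v):s=0\}$, $\lambda=1$ and $0<\kappa\le\frac16$. Take $a$ and $b=b(\theta_0)$ as in \eqref{ab}, and put $s_*=-\kappa/(1-\kappa+\kappa^2)$. On two discs in $\mathbb R\times\mathbb C$ define
\[
G(s_*,v)=(\kappa s_*/2,\,av),\qquad G(0,v)=(0,\,bv),\qquad|v|\le r .
\]
By \eqref{ab}, inequality \eqref{coco} with $h=0$ holds on each disc. For points in different discs, its left-hand side is $\kappa s_*^2/4+O(r^2)$, which is positive for small $r>0$. Extend $G$ by Lemma \ref{ext} and put
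\[
A(u,s,v)=(1+\kappa s,\,-\kappa u+\kappa s/2,\,0)+(0,G(s,v)).
\]
This operator is monotone and $3\kappa$-Lipschitz. Its first component equals $1$ on $C$, so $VI(C,A)=\emptyset$. Substitution in \eqref{tseng} shows that
\[
x_n=\big(-n,\,s_*,\,re^{-in\theta_0}\big),\qquad
y_n=\big(-n-1-\kappa s_*,\,0,\,(1-a)re^{-in\theta_0}\big)
\]
is an orbit. Its increments $x_{n+1}-x_n=\big(-1,\,0,\,r(e^{-i\theta_0}-1)e^{-in\theta_0}\big)$ do not converge.
\end{ex}

\begin{thebibliography}{99}
\bibitem{bbr} J.-B. Baillon, R. E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1--9.
\bibitem{bgsb} G. Banjac, P. Goulart, B. Stellato, S. Boyd, Infeasibility detection in the alternating direction method of multipliers for convex optimization, J. Optim. Theory Appl. 183 (2019), 490--519.
\bibitem{bc} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
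\bibitem{br} R. E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, Houston J. Math. 3 (1977), 459--470.
\bibitem{csv} R. Cominetti, J. A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.
\bibitem{ed} M. Edelstein, On non-expansive mappings of Banach spaces, Proc. Cambridge Philos. Soc. 60 (1964), 439--447.
\bibitem{gosa} M. Ghadampour, D. O'Regan, E. Soori, R. P. Agarwal, A generalized strong convergence algorithm in the presence of errors for variational inequality problems in Hilbert spaces, arXiv preprint, March 2021.
\bibitem{glg} E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, Proceedings of AISTATS, 2022.
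\bibitem{ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13--30.
\bibitem{ko} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{lry} Y. Liu, E. K. Ryu, W. Yin, A new use of Douglas--Rachford splitting for identifying infeasible, unbounded, and pathological conic programs, Math. Program. 177 (2019), 225--253.
\bibitem{pazy} A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971), 235--240.
\bibitem{rt} D. Ravasini, D. K. Thimm, Generic nonexpansive Hilbert space mappings, arXiv preprint, 2024.
\bibitem{ro} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.
\bibitem{rtbg} E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (2020), 2251--2271.
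\bibitem{ss} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323--345.
\bibitem{th} D. V. Thong, D. V. Hieu, Weak and strong convergence theorems for variational inequality problems, Numer. Algorithms 78 (2018), 1045--1060.
\bibitem{ts} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
\bibitem{ulg} M. Upadhyaya, P. Latafat, P. Giselsson, A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions, arXiv:2502.00119.
\bibitem{va} F. A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83--93.
\bibitem{xu} H. K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240--256.
\end{thebibliography}

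\end{document}
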